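# A derivative-free method for nonlinear equations beyond monotonicity: every angle below π

Claude

*Autonomous unpublished manuscript*

**Abstract** A map is monotone when its increments make an angle of at most π/2 with the increments of its argument. We show that any fixed bound θ < π on this angle suffices to solve Lipschitz equations from function values alone, at a polynomial cost independent of the dimension. Suppose that θ ∈ [π/2, π) and the Lipschitz constant are known and that a solution exists. Our method reaches a residual $O(k^{-p})$ with $k$ evaluations and $O(\log k)$ stored vectors, for every $p$ below an explicit number $p_1(\theta)$. Under a local error bound, a restarted version converges R-linearly. No deterministic method has a dimension-free exponent above $p_0(\theta)=2(\pi-\theta)/\pi$, and $p_1>\frac34p_0$. We also consider all classes of uniformly bi-Lipschitz maps that are defined by quadratic inequalities on increments and contain a positive multiple of the identity. Such a class is solvable by a deterministic method at a dimension-free cost exactly when it contains no negative multiple of the identity.

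**Keywords** Nonmonotone equations, derivative-free method, angle-bounded map, global convergence, R-linear convergence rate, evaluation complexity

## 1 Introduction

Our subject is the system of equations

$$F(x)=0,\tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ may be nonsmooth and is accessible only through its values. Write $\Omega$ for the solution set. We make two assumptions, each for all $x,y\in\mathbb R^n$.

**(H)** $\|F(x)-F(y)\|\le L\|x-y\|$.

**(A)** $\langle F(x)-F(y),x-y\rangle\ge\cos\theta\,\|F(x)-F(y)\|\,\|x-y\|$, where $\theta\in[\pi/2,\pi)$.

The case $\theta=\pi/2$ is monotonicity. There, the hyperplane projection technique of Solodov and Svaiter [19] gives globally convergent methods that need no derivatives and little storage. The three-term method of Liu and Du [10], our starting point, is one of them. Its authors prefer this approach to minimizing $\|F\|^2$, which may be nonsmooth and may have stationary points that are not solutions. The price is monotonicity, which is what makes the hyperplane separate the iterate from $\Omega$. We ask how much of this price is necessary.

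For monotone equations the optimal dimension-free residual rate is $k^{-1}$ [20]. The main extensions to nonmonotone maps assume cohypomonotonicity or the weak Minty inequality $\langle F(x),x-x^*\rangle\ge-\rho\|F(x)\|^2$. Following [3, 8], Alacaoglu, Kim and Wright [1] reached the range $\rho L<1$. This range does not cover (A) for any $\theta>\pi/2$ (Note 2.1).

The closest work on (A) itself is that of Quan, Evens, Sepulchre and Patrinos [15]. They study these angle-bounded maps, show that the Ebers–Moll transistor is an example, and apply splitting methods for semimonotone operators (see also [5]). Those methods use resolvents, and evaluating a resolvent means solving another equation of the same type. We know of no earlier dimension-free bound on the number of evaluations of $F$ under (H) and (A) with $\theta>\pi/2$.

Define $p_0=2(\pi-\theta)/\pi$, and let $p_1\in(0,1]$ be the root of

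$$\chi(p)=\cos^2\theta,\qquad \chi(p)=(1-p^2)\,\frac{\pi p}{2}\cot\frac{\pi p}{2}\,\cos^2\frac{\pi p}{2}.\tag{1.2}$$

We prove the following.

1. Under (H) and (A), with $L$ and $\theta$ known and $\Omega\ne\emptyset$, a residual $\varepsilon$ is reached with $O((1+LR/\varepsilon)^{1/p})$ evaluations for any $0<p<p_1$. Here $R$ is the initial distance to $\Omega$, and the constant depends only on $\theta$ and $p$ (Theorem 3.2). A local error bound gives R-linear convergence (Theorem 4.1).
2. In high dimension, every deterministic method needs at least a constant multiple of $(LR/\varepsilon)^{1/p_0}$ evaluations for small $\varepsilon$ (Theorem 5.1).
3. Consider a class of uniformly bi-Lipschitz maps that is defined by quadratic inequalities on increments and contains a positive multiple of the identity. Its deterministic dimension-free complexity is finite exactly when it contains no negative multiple of the identity. In that case the complexity is polynomially related to that of its affine members (Theorem 5.2).

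Since $\frac34p_0<p_1\le p_0$, the first two results determine the optimal exponent within a factor 4/3 at every angle. For instance, $p_1\approx0.39$ and $p_0=0.5$ at $\theta=3\pi/4$, and both tend to 1 as $\theta\downarrow\pi/2$. We do not determine the exact exponent for $\theta>\pi/2$.

Several ingredients come from earlier work. Iterations adapted to a spectral set are classical for linear systems [4] and have been used for games [2, 18]. Our direction is a form of negative momentum [7] acting on many time scales. Summing inequalities over time lags goes back to Zames and Falb [21]. The homotopy in Theorem 3.1 is that of Megretski and Rantzer [11], whose framework was brought to optimization in [9]. The main new step is to write (A) as a family of quadratic inequalities and to use a different member of the family at each time lag.

## 2 Derivative-free method

Put $c=-\cos\theta\in[0,1)$.

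**Lemma 2.1** *For $u,v\in\mathbb R^n$ the following are equivalent:*

(a) $\langle u,v\rangle\ge-c\|u\|\|v\|$;

(b) $2\langle u,v\rangle+c\lambda\|u\|^2+c\lambda^{-1}\|v\|^2\ge0$ *for all* $\lambda>0$;

(c) $\|v+\lambda u\|\ge\lambda\sin\theta\,\|u\|$ *for all* $\lambda>0$.

*If they hold and $\lambda\ge0$, then $\|v+\lambda u\|\ge\sin\theta\,\|v\|$, and the pair $(u,v+\lambda u)$ satisfies* (a).

*Proof* We may assume $u,v\neq0$. Minimizing over $\lambda$ shows that (b) is equivalent to (a). Statement (c) says that $-u$ has distance at least $\sin\theta\|u\|$ from the ray through $v$. This holds exactly when the angle between $-u$ and $v$ is at least $\pi-\theta$, which is (a). Exchanging $u$ and $v$ gives the next assertion. Finally, adding $\lambda u$ to $v$ does not increase its angle with $u$. □

Thus (A) says that the resolvents $(I+F/\lambda)^{-1}$, $\lambda>0$, have the common Lipschitz constant $1/\sin\theta$. Monotonicity requires this constant to be 1, whereas we allow any finite value.

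**Note 2.1** Angles satisfy the triangle inequality. Hence the composition of a monotone map with a strongly monotone Lipschitz map satisfies (A) for some $\theta<\pi$.

For another example, let $R_\theta$ be the plane rotation by $\theta>\pi/2$, and let $F=\operatorname{diag}(\mu R_\theta,\mu,L)$ with $0<\mu\le L$. Then (H) holds, and (A) holds because the inequalities (b) add over orthogonal blocks. The weak Minty inequality for either $F$ or $-F$ requires $\rho L\ge cL/\mu$, which can be arbitrarily large.

**Lemma 2.2** *The function $\chi$ decreases strictly from 1 to 0 on $(0,1]$, and $\frac34p_0<p_1\le p_0$.*

*Proof* Let $o_m$ and $e_m$ be the sums of $j^{-2m}$ over the odd and the even positive integers. The product formulas for sine and cosine give, for $0<p<1$,

$$-\ln\chi(p)=\sum_{m\ge1}(1+3o_m-e_m)\frac{p^{2m}}m,\qquad-\ln\cos^2\frac{\pi p}2=\sum_{m\ge1}2o_m\frac{p^{2m}}m.$$

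We have

$$2o_m<1+3o_m-e_m<2(16/9)^mo_m.$$

For $m=1$ the second inequality reads $1+\pi^2/3<4\pi^2/9$. For $m\ge2$ it follows from $1+3o_m\le4o_m$.

Hence $\chi$ is strictly decreasing, $\chi(p)\le\cos^2(\pi p/2)$, and $\chi(3p/4)>\cos^2(\pi p/2)$ on $(0,1]$. Take $p=p_0$ and use $\cos(\pi p_0/2)=c$. □

From now on fix $p\in(0,p_1)$ and put $q=1-p$. In Sections 2–4, $C$ denotes positive constants depending only on $\theta$ and $p$, and $\asymp$ means equality up to such constants. The method has two parameters $\nu,\eta\in(0,1]$. They also depend only on $\theta$ and $p$, and are chosen in Lemma 3.3.

The basic algorithm halves the residual of a map $G$ that satisfies (A) and

$$\mu\|x-y\|\le\|G(x)-G(y)\|\le L\|x-y\|,\qquad\mu>0.\tag{2.1}$$

**Algorithm 2.1**

Step 0: Given $x_0$, set

$$h=\frac\eta L,\qquad T=\left\lceil\Big(\frac{2L}{\eta^2\mu\sin\theta}\Big)^{1/p}\right\rceil,\qquad\sigma=\frac1T,\qquad J=\left\lfloor\frac{\ln T}\nu\right\rfloor.$$

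For $l=0,\dots,J$ set $s_l=e^{-l\nu}$ and $m_0^l=0$. Put $k:=0$.

Step 1: Evaluate $G_k=G(x_k)$. If $\|G_k\|\le\frac12\|G_0\|$, return $x_k$.

Step 2: Compute the direction

$$d_k=-\sigma^qG_k-\nu\sum_{l=0}^Js_l^q\,(G_k-m_k^l).\tag{2.2}$$

Step 3: Set $x_{k+1}=x_k+hd_k$ and $m_{k+1}^l=(1-s_l)m_k^l+s_lG_k$ for each $l$.

Step 4: Set $k:=k+1$ and go to Step 1.

Each iteration uses one evaluation and $O(1+\log(L/\mu))$ stored vectors and vector operations. The second algorithm removes the lower bound in (2.1). It does not need to know the distance to $\Omega$.

**Algorithm 2.2**

Step 0: Given $y_0$, put $j:=1$.

Step 1: Set $\lambda_j=2^{-j}L$ and $F^j(x)=F(x)+\lambda_j(x-y_0)$.

Step 2: Starting from $y_{j-1}$, apply Algorithm 2.1 to $F^j$ successively $\lceil\log_2(5/\sin\theta)\rceil$ times, with $(\lambda_j\sin\theta,\,2L)$ in place of $(\mu,L)$. Call the result $y_j$.

Step 3: Set $j:=j+1$ and go to Step 1.

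By Lemma 2.1, $F^j$ satisfies (A) and (2.1) with the constants used in Step 2.

## 3 Global convergence

For a square-summable sequence write $\hat a(\omega)=\sum_ka_ke^{-ik\omega}$, and let $\|a\|_2$ be its $\ell^2$ norm. For $0<|\omega|\le\pi$ put

$$w=e^{i\omega}-1,\qquad r=\sigma+|\omega|,\qquad E=\omega^2r^{p-1}.$$

Formula (2.2) is a convolution $d_k=-\sum_{j=0}^k\phi_jG_{k-j}$, where

$$\phi_0=\sigma^q+\nu\sum_ls_l^q,\qquad\phi_j\le0\ \ (j\ge1),\qquad\sum_{j\ge0}\phi_j=\sigma^q.\tag{3.1}$$

Its symbol is

$$\Phi(\omega)=\hat\phi(\omega)=\sigma^q+\nu\sum_{l=0}^Js_l^q\,\frac{w}{w+s_l}.$$

**Lemma 3.1** *Uniformly in $\nu\in(0,1]$ and $T\ge1$, we have $|\Phi|\asymp r^q$. Moreover,*

$$\Phi(\omega)/(i\omega)^q\to\beta:=\pi/\sin\pi q\qquad\text{as }\ \nu+|\omega|+\sigma/|\omega|\to0.$$

*Proof* Since $\operatorname{Re}w=-|w|^2/2$, for $0<s\le1$ we have

$$|w+s|^2=s^2+(1-s)|w|^2\asymp(s+|\omega|)^2,\qquad\operatorname{Re}\frac w{w+s}=\frac{(1-s/2)|w|^2}{|w+s|^2}\ge0.$$

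Summing two geometric series gives

$$|\Phi|\le\sigma^q+C\nu\sum_{s_l\le|\omega|}s_l^q+C\nu|\omega|\sum_{s_l>|\omega|}s_l^{q-1}\le Cr^q.$$

Also $\operatorname{Re}\Phi\ge\sigma^q$, which proves the lower bound when $|\omega|\le100\sigma$. Otherwise the interval $[|\omega|/100,|\omega|/4]$ lies in $[\sigma,1]$ and contains at least $2/\nu$ of the $s_l$. Each contributes at least $\nu|\omega|^q/C$ to $\operatorname{Re}\Phi$, and the lower bound follows again.

For the limit we may take $\omega>0$. With $t_l=s_l/\omega$ and $\zeta=w/\omega\to i$,

$$\frac{\Phi}{\omega^q}=\Big(\frac\sigma\omega\Big)^q+\nu\sum_l\frac{t_l^q\,\zeta}{\zeta+t_l}.$$

The numbers $\ln t_l$ form a grid of step $\nu$ on an interval that exhausts $\mathbb R$, and the summands are bounded by $Ct_l^q/(1+t_l)$. The sum therefore converges to $\int_0^\infty it^{q-1}(i+t)^{-1}dt=\beta i^q$. □

Put $\Psi=w/\Phi$. By Lemma 3.1,

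$$|\Psi|\asymp|\omega|r^{p-1}\le r^p,\tag{3.2}$$

and $\Psi/(i\omega)^p\to1/\beta$ in the same limit. For $0<b<2$ define

$$S_b(\omega)=\sum_{\tau=1}^T\frac{1-\cos\tau\omega}{\tau^{1+b}},\qquad U(\omega)=\frac1T\sum_{\tau=1}^T(1-\cos\tau\omega),$$

$$I(b)=\int_0^\infty\frac{1-\cos t}{t^{1+b}}\,dt=\frac{\pi}{2\,\Gamma(1+b)\sin(\pi b/2)}.$$

**Lemma 3.2** *Let $b\in\{1-p,1,1+p\}$. Then $S_b\le C\omega^2r^{b-2}$, and $S_b/|\omega|^b\to I(b)$ as $|\omega|+\sigma/|\omega|\to0$. Also $U\asymp\omega^2/r^2$.*

*Proof* The upper bounds follow from $1-\cos t\le\min\{2,t^2/2\}$. The quotient $S_b/|\omega|^b$ is a Riemann sum for $I(b)$ with step $|\omega|$ on $(0,T|\omega|]$. The same inequality controls its terms near 0 and near infinity, so it converges to $I(b)$.

If $|\omega|\ge2\pi/T$, then $|\sum_{\tau\le T}\cos\tau\omega|\le\pi/|\omega|\le T/2$, so $U\ge1/2$. Otherwise the terms with $\tau\le\max\{1,T/2\}$ satisfy $1-\cos\tau\omega\ge2\tau^2\omega^2/\pi^2$, so $U\ge T^2\omega^2/C$. □

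The next lemma is where the condition $p<p_1$ enters.

**Lemma 3.3** *There are $\nu,\eta\in(0,1]$ and $\Lambda,M,b_0>0$, depending only on $\theta$ and $p$, with the following properties for every integer $T\ge1$. First, $\eta\phi_0\le1$. Second, the functions*

$$\begin{aligned}A&=c\Lambda S_{1+p}+M\eta^2(1-\cos\omega)-M\sigma^{1+p}U,\\ B&=S_1,\\ D&=c\Lambda^{-1}S_{1-p}-M(1-\cos\omega)+M\eta^2\sigma^qU\end{aligned}$$

*satisfy*

$$A-2B\operatorname{Re}\Psi+D|\Psi|^2\le-b_0E,\qquad|B|\le CEr^{-p},\qquad|D|\le CEr^{-2p}.\tag{3.3}$$

*Proof* The left side of the first inequality equals $P_0-MP_1+M\eta^2P_2$, where

$$\begin{aligned}P_0&=c\Lambda S_{1+p}-2S_1\operatorname{Re}\Psi+c\Lambda^{-1}S_{1-p}|\Psi|^2,\\ P_1&=(1-\cos\omega)|\Psi|^2+\sigma^{1+p}U,\\ P_2&=(1-\cos\omega)+\sigma^qU|\Psi|^2.\end{aligned}$$

Take $\Lambda=\beta^{-1}\sqrt{I(1-p)/I(1+p)}$. As $\nu+|\omega|+\sigma/|\omega|\to0$, Lemmas 3.1 and 3.2 give

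$$\frac{P_0}{|\omega|^{1+p}}\to\frac2\beta\Big(c\sqrt{I(1+p)I(1-p)}-I(1)\cos\frac{\pi p}2\Big).\tag{3.4}$$

Since $\Gamma(2+p)\Gamma(2-p)=(1-p^2)\pi p/\sin\pi p$, we have

$$\frac{I(1)^2\cos^2(\pi p/2)}{I(1+p)I(1-p)}=\chi(p)>c^2.$$

So the limit (3.4) is negative. As $E\le|\omega|^{1+p}$, we can fix $\nu$ and $b_0$ such that

$$P_0\le-2b_0E\qquad\text{whenever }\sigma/\nu\le|\omega|\le\nu.$$

At all frequencies, Lemma 3.2 and (3.2) give $|P_0|\le CE$. If $|\omega|\ge\nu$, the first term of $P_1$ is at least $E/C$. If $|\omega|\le\sigma/\nu$, the same holds for the second term, because $\sigma^{1+p}U\asymp(\sigma/r)^{1+p}E$. Since $P_1\ge0$, we can fix $M$ such that $P_0-MP_1\le-2b_0E$ at all frequencies.

Next, $1-\cos\omega\le CE$ and $\sigma^qU|\Psi|^2\le C(\sigma/r)^qE$. Thus $P_2\le CE$. Also $\phi_0\le C$. A sufficiently small $\eta$ therefore gives $M\eta^2P_2\le b_0E$ and $\eta\phi_0\le1$.

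The bounds on $B$ and $D$ follow from Lemma 3.2, using $Er^{-2p}=\omega^2r^{-1-p}$ and $\sigma\le r\le1+\pi$. □

We now study the iteration with a perturbation $e=(e_k)$:

$$x_{k+1}=x_k-\sum_{j=0}^k\phi_j\,(g_{k-j}+e_{k-j}),\qquad g_k=H(x_k).\tag{3.5}$$

**Lemma 3.4** *Let $H$ satisfy* (A), *$H(0)=0$ and*

$$\eta^{-1}\sigma^p\|x-y\|\le\|H(x)-H(y)\|\le\eta\|x-y\|.\tag{3.6}$$

*If $(x_k)$ and $(e_k)$ are square-summable and satisfy* (3.5), *then*

$$\|g\|_2^2\le CT\big(\|g_0\|^2+\|e\|_2^2\big).$$

*Proof* The sequence $(g_k)_{k\ge0}$ is square-summable by (3.6). Let $\hat g$ and $\hat e$ be the transforms of the sequences indexed by $k\ge0$. Define $X$ and $Y$ by requiring $wX$ and $wY$ to be the transforms of $(x_{k+1}-x_k)_{k\ge0}$ and $(g_{k+1}-g_k)_{k\ge0}$. Then $wX=-\Phi(\hat g+\hat e)$ and $wY=w\hat g-e^{i\omega}g_0$. Hence

$$\hat g+\hat e=-\Psi X,\qquad Y=-\Psi X-Z,\qquad Z:=\hat e+e^{i\omega}g_0/w.\tag{3.7}$$

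Set $x_k=x_0$ and $g_k=g_0$ for $k<0$. For $k\in\mathbb Z$ and $1\le\tau\le T$, put $u=x_{k+\tau}-x_k$ and $v=g_{k+\tau}-g_k$. As sequences in $k$, these have the transforms $(e^{i\tau\omega}-1)X$ and $(e^{i\tau\omega}-1)Y$.

By Lemma 2.1(b) with $\lambda=\Lambda\tau^{-p}$, and by (3.6), the following three quantities are nonnegative:

$$\tau^{-2}\big(2\langle u,v\rangle+c\Lambda\tau^{-p}\|u\|^2+c\Lambda^{-1}\tau^p\|v\|^2\big),$$

$$M\sigma^qT^{-1}\big(\eta^2\|v\|^2-\sigma^{2p}\|u\|^2\big),\qquad M\big(\eta^2\|u\|^2-\|v\|^2\big).$$

Sum the first two over all $k$ and $\tau$, and the third over all $k$ with $\tau=1$. Parseval's identity yields

$$0\le\int_{-\pi}^\pi\big(A\|X\|^2+2B\operatorname{Re}\langle X,Y\rangle+D\|Y\|^2\big)\,d\omega.$$

Each term is integrable, because $A,B,D=O(\omega^2)$ for fixed $T$. By (3.2), (3.3) and (3.7), the integrand is at most

$$-b_0E\|X\|^2+CEr^{-p}\|X\|\|Z\|+CEr^{-2p}\|Z\|^2\le-\tfrac12b_0E\|X\|^2+CEr^{-2p}\|Z\|^2.$$

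Now $Er^{-2p}=\omega^2r^{-1-p}\le C$ and $\int r^{-1-p}d\omega\le C\sigma^{-p}$. Therefore

$$\int_{-\pi}^\pi E\|X\|^2d\omega\le C\big(\sigma^{-p}\|g_0\|^2+\|e\|_2^2\big).$$

Finally, $|\Psi|^2\le CEr^{p-1}\le CE\sigma^{p-1}$. The first identity in (3.7) gives

$$\|g+e\|_2^2\le C\big(\sigma^{-1}\|g_0\|^2+\sigma^{p-1}\|e\|_2^2\big),$$

and the lemma follows. □

**Theorem 3.1** *Let $G$ satisfy* (A) *and* (2.1), *and let $0<p<p_1$. If Algorithm 2.1 is run from any $x_0$ without its stopping test, then*

$$\sum_{k\ge0}\|G(x_k)\|^2\le C(L/\mu)^{1/p}\,\|G(x_0)\|^2.\tag{3.8}$$

*With the test, it stops after at most $C(L/\mu)^{1/p}$ evaluations.*

*Proof* By (2.1) and invariance of domain, the image of $G$ is closed and open. So $G$ has a zero, which we move to the origin. For $0\le t\le1$ let

$$H_t(x)=h\big((1-t)G(x)+t\mu x\big).$$

This map is $\eta$-Lipschitz. By Lemma 2.1 it satisfies (A), and

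$$\frac{\|H_t(x)-H_t(y)\|}{\|x-y\|}\ge h\mu\sin\theta\max\{t,1-t\}\ge\tfrac12h\mu\sin\theta\ge\eta^{-1}\sigma^p.$$

Thus (3.6) holds for every $t$. Call $t$ *stable* if the solution of (3.5) with $H=H_t$ is square-summable for every $x_0$ and every $e\in\ell^2$. We show that $t=0$ is stable.

For $t=1$, recursion (3.5) reads

$$x_{k+1}=(1-h\mu\phi_0)x_k+h\mu\sum_{j=1}^k|\phi_j|x_{k-j}-(\phi*e)_k.$$

By (3.1) and $\eta\phi_0\le1$, the kernel acting on $x$ is nonnegative and has sum $1-h\mu\sigma^q<1$. Young's convolution inequality, applied to finite sections, shows that $t=1$ is stable.

For every stable $t$, Lemma 3.4 and (3.6) give

$$\|x\|_2\le W(\|x_0\|+\|e\|_2),$$

where $W$ may depend on $T$ but not on $t$. Let $t$ be stable and $|t'-t|\le1/(4\eta W)$. Let $x$ solve (3.5) for $H_{t'}$, and let $x^N$ be its section with indices $0,\dots,N$. On these indices, $x$ agrees with the solution for $H_t$ in which $H_{t'}(x_k)-H_t(x_k)$ is added to $e_k$ for $k\le N$. The added term has norm at most $2\eta|t'-t|\|x_k\|$. Hence

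$$\|x^N\|_2\le W(\|x_0\|+\|e\|_2)+\tfrac12\|x^N\|_2.$$

Letting $N\to\infty$ shows that $t'$ is stable. Finitely many such steps lead from $t=1$ to $t=0$.

Algorithm 2.1 is (3.5) with $H=H_0$ and $e=0$. Since $T\le C(L/\mu)^{1/p}$, Lemma 3.4 gives (3.8). Each iterate that fails the test contributes more than $\frac14\|G(x_0)\|^2$ to the sum, which bounds the number of such iterates. □

**Theorem 3.2** *Let $F$ satisfy* (H) *and* (A), *let $\Omega\ne\emptyset$, and let $0<p<p_1$. Put $R=\operatorname{dist}(y_0,\Omega)$. Algorithm 2.2 computes $y_j$ with at most $C2^{j/p}$ evaluations and $C(j+1)$ stored vectors, and*

$$\|y_j-y_0\|\le\frac{3R}{\sin\theta},\qquad\|F(y_j)\|\le\frac{4LR}{2^j\sin\theta}.\tag{3.9}$$

*In particular, it reaches a residual at most $\varepsilon$ within $C(1+LR/\varepsilon)^{1/p}$ evaluations.*

*Proof* Choose $x^*\in\Omega$ with $\|x^*-y_0\|=R$, and define $\lambda_j$ and $F^j$ also for $j=0$. We prove by induction that $\|F^j(y_j)\|\le\lambda_jR$. For $j=0$ this follows from (H).

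Suppose it holds for $j$. Since $\|F^j(x^*)\|=\lambda_jR$, Lemma 2.1(c) gives $\|y_j-x^*\|\le2R/\sin\theta$. This implies the first inequality in (3.9). The second follows from $F(y_j)=F^j(y_j)-\lambda_j(y_j-y_0)$. Furthermore,

$$\|F^{j+1}(y_j)\|\le\lambda_jR+\lambda_{j+1}\|y_j-y_0\|\le5\lambda_{j+1}R/\sin\theta.$$

Step 2 multiplies this residual by at most $(\sin\theta)/5$, which completes the induction.

By Theorem 3.1, stage $j$ uses at most $C2^{j/p}$ evaluations, and these bounds form a geometric series. In that stage $J\le C(j+1)$. □

## 4 R-linear convergence rate

If $F$ itself satisfies (2.1), then repeating Algorithm 2.1 reduces the residual by a factor $\varepsilon\in(0,1)$ within

$$C(L/\mu)^{1/p}\lceil\log_2(1/\varepsilon)\rceil\tag{4.1}$$

evaluations. To allow nonisolated solutions, we assume a local error bound instead.

**(G)** $\Omega\neq\emptyset$, and there are $\gamma,\varepsilon_0>0$ such that $\operatorname{dist}(x,\Omega)\le\gamma\|F(x)\|$ whenever $\|F(x)\|\le\varepsilon_0$.

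The corresponding condition in [10] has $\|F\|^2$ on the right. We use the first power because the squared version is incompatible with (H) near a boundary point of $\Omega$.

Given $z_0$, define $z_{m+1}$ to be the first point $y_j$ of Algorithm 2.2, started at $y_0=z_m$, for which $\|F(y_j)\|\le\frac12\|F(z_m)\|$. This rule uses neither $\gamma$ nor $\varepsilon_0$.

**Theorem 4.1** *Let $F$ satisfy* (H), (A) *and* (G), *and let $0<p<p_1$. For every $z_0$, the sequence $(z_m)$ converges R-linearly to a point of $\Omega$. Once $\|F(z_m)\|\le\varepsilon_0$, each further term costs at most $C(1+L\gamma)^{1/p}$ evaluations.*

*Proof* Each run terminates by Theorem 3.2, so $\|F(z_m)\|\le2^{-m}\|F(z_0)\|$.

Suppose $\|F(z_m)\|\le\varepsilon_0$. The run started at $z_m$ has $R\le\gamma\|F(z_m)\|$. By (3.9), it has ended by the first stage with $2^j\ge8L\gamma/\sin\theta$. This gives the cost bound.

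Again by (3.9), $\|z_{m+1}-z_m\|\le3\gamma\|F(z_m)\|/\sin\theta$. Hence $z_m$ converges to a point $z^*$, and for all large $m$,

$$\|z_m-z^*\|\le\frac{6\gamma}{\sin\theta}\,2^{-m}\|F(z_0)\|.$$

By continuity, $F(z^*)=0$. □

## 5 Lower bounds and the limit of dimension-free solvability

We now consider arbitrary quadratic conditions on increments. Given a family $\mathcal Q\subset\mathbb R^3$, let $\mathcal F$ be the class of maps, in all dimensions, such that

$$a_0\|u\|^2+2a_1\langle u,v\rangle+a_2\|v\|^2\ge0,\qquad u=x-y,\quad v=F(x)-F(y),\tag{5.1}$$

for all $x,y$ and all $(a_0,a_1,a_2)\in\mathcal Q$. Lipschitz bounds, strong monotonicity, cocoercivity, cohypomonotonicity, semimonotonicity and (A) all have this form. Put

$$K=\{z\in\mathbb C:\ a_0+2a_1\operatorname{Re}z+a_2|z|^2\ge0\ \text{ for all }(a_0,a_1,a_2)\in\mathcal Q\}.$$

This is the scaled relative graph description of Ryu, Hannah and Yin [17]. If $u\ne0$, a number $z$ with $\operatorname{Re}z=\langle u,v\rangle/\|u\|^2$ and $|z|=\|v\|/\|u\|$ lies in $K$, and

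$$\|v+\lambda u\|=|z+\lambda|\,\|u\|\qquad(\lambda\in\mathbb R).\tag{5.2}$$

A real number $a$ lies in $K$ exactly when $aI\in\mathcal F$. Throughout this section, $K$ is compact, has more than one point, and contains a real number $a>0$.

The map $z\mapsto(\operatorname{Re}z,|z|^2)$ sends the closed upper half of $K$ homeomorphically onto a convex set; compare [13]. Consequently $K$ is connected. Also, with any two real points, $K$ contains the circle having them as a diameter.

Let $V_K$ be the Green function, with pole at infinity, of the unbounded component of $\mathbb C\setminus K$, extended by zero elsewhere. For polynomials $Q$, the Bernstein–Walsh inequality [16] states that

$$|Q(z)|\le e^{(\deg Q)V_K(z)}\max_K|Q|.\tag{5.3}$$

A *deterministic method with $k$ evaluations* evaluates $F$ at $x_0,\dots,x_{k-1}$ and returns $x_k$. Each point after the given $x_0$ is an arbitrary function of the earlier answers. By translation we take $x_0=0$. The next lemma follows the classical argument of Nemirovsky [12].

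**Lemma 5.1** *Let $\iota\in\{0,1\}$, $k\ge1$ and $n\ge3k+2$. Suppose that*

$$\mathcal E=\min_Q\max_{z\in K}|z^\iota Q(z)|>0,$$

*where $Q$ ranges over real polynomials of degree at most $k$ with $Q(0)=1$. For every deterministic method with $k$ evaluations there is an affine $F\in\mathcal F$ on $\mathbb R^n$ with $\|F(x_k)\|\ge\mathcal E$. If $\iota=0$, it has $\|F(0)\|=1$. If $\iota=1$, it has a zero of norm 1.*

*Proof* Consider a minimizer of the convex function $Q\mapsto\max_K|z^\iota Q(z)|^2$. There, zero is a convex combination of the gradients belonging to maximizing points $z$. By Carathéodory's theorem, at most $k+1$ points $z_l\in K$ are needed. If $\pi_l$ are their weights, then

$$\sum_l\pi_l|z_l^\iota Q(z_l)|^2\ge\mathcal E^2\qquad\text{for all admissible }Q.$$

Let $\mathsf A$ be the direct sum of the multiplications by $z_l$ on $\mathbb C=\mathbb R^2$. Put $\xi=(\sqrt{\pi_l})_l$ and $b=\mathsf A^\iota\xi$. Then $\mathsf A$ satisfies (5.1), and $\|Q(\mathsf A)b\|\ge\mathcal E$ for all admissible $Q$.

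Restrict $\mathsf A$ to the Krylov space generated by $b$. Its dimension $d$ satisfies $k<d\le2k+2$. If $\iota=1$, all $z_l$ are nonzero, so this space contains $\xi$. Use orthonormal coordinates in which the first $j$ coordinate vectors have the same span as $b,\dots,\mathsf A^{j-1}b$, for each $j\le d$. For a matrix $\mathsf U$ with orthonormal columns $u_1,\dots,u_d\in\mathbb R^n$, define

$$F(x)=\mathsf U(\mathsf A\mathsf U^{\mathrm T}x-b)+a(I-\mathsf U\mathsf U^{\mathrm T})x.$$

This map belongs to $\mathcal F$ and has the required normalization.

Choose the columns while the method runs. When $x_j$ is proposed, $0\le j\le k$, choose $u_{j+1}$ orthogonal to $x_0,\dots,x_j$ and to the earlier columns. At the end, choose the remaining columns orthogonal to all the $x_j$. This is possible because $n\ge d+k$.

Then $\mathsf U^{\mathrm T}x_j$ is supported on the first $j$ coordinates. So $F(x_j)$ depends only on $u_1,\dots,u_{j+1}$, and the construction is consistent. Finally, $b-\mathsf A\mathsf U^{\mathrm T}x_k=Q(\mathsf A)b$ for an admissible $Q$. Hence $\|F(x_k)\|\ge\mathcal E$. □

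**Theorem 5.1** *Let $\theta\in[\pi/2,\pi)$ and $n\ge3k+2$, and fix a deterministic method with $k$ evaluations.*

(a) *For any $L,R>0$ there is an affine $F$ satisfying* (H) *and* (A), *with $\operatorname{dist}(x_0,\Omega)\le R$, such that*

$$\|F(x_k)\|\ge e^{-3}LR\,(k+1)^{-p_0}.$$

(b) *If $L\sin\theta\ge2\mu>0$, there is an affine $F$ satisfying* (A) *and* (2.1) *such that*

$$\|F(x_k)\|\ge\exp\Big(-3k\Big(\frac{2\mu}{L\sin\theta}\Big)^{1/p_0}\Big)\|F(x_0)\|>0.$$

*Proof* For (H) and (A), the set $K$ is the sector $\{|z|\le L,\ |\arg z|\le\theta\}$. It contains $[0,L]$, so $V_K\le\ln(3+2\sqrt2)<2$ on $|z|\le L$.

The function $(-z/L)^{1/p_0}$ maps the wedge $\{|z|<L\}\setminus K$ onto a half-disc, and $V_K$ vanishes on the sides of the wedge. Odd reflection and the Schwarz lemma for harmonic functions give

$$V_K(z)\le\frac8\pi\,(|z|/L)^{1/p_0}\le3(|z|/L)^{1/p_0},\qquad|z|\le L.\tag{5.4}$$

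For admissible $Q$, the polynomial $zQ(z)$ has derivative 1 at the origin. Apply Cauchy's estimate on the circle of radius $L(k+1)^{-p_0}$, followed by (5.3) and (5.4). This gives

$$\max_K|zQ(z)|\ge e^{-3}L(k+1)^{-p_0}.$$

Lemma 5.1 with $\iota=1$, after scaling by $R$, proves (a).

For (b), the relevant set is $K'=K\cap\{|z|\ge\mu\}$. By Lemma 2.1 it contains $\mu/\sin\theta+\frac12K$. So (5.4) gives $V_{K'}(0)\le3(2\mu/(L\sin\theta))^{1/p_0}$. Now apply (5.3) at the origin and Lemma 5.1 with $\iota=0$. □

Thus the exponent $1/p$ in Theorem 3.2 and in (4.1) cannot be replaced by any number below $1/p_0$, while Lemma 2.2 allows the value $4/(3p_0)$.

We finish with the general criterion. Let $N(K)$ be the least $k$ such that, in every dimension, some deterministic method with $k$ evaluations achieves $\|F(x_k)\|\le\frac12\|F(x_0)\|$ for all $F\in\mathcal F$. Define $N_{\rm aff}(K)$ in the same way for the affine members of $\mathcal F$. The upper bound below uses nested continuation, an idea applied to monotone equations by Gaponenko [6].

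**Theorem 5.2** *Let $K$ be as above, with $0\notin K$.*

(a) *If $K$ contains a negative number, then $N(K)=N_{\rm aff}(K)=\infty$. In dimension $n\ge3k+2$, no deterministic method with $k$ evaluations can guarantee any decrease of the residual.*

(b) *Otherwise $V:=V_K(0)>0$, and*

$$\frac{\ln2}{V}\le N_{\rm aff}(K)\le N(K)\le2\Big(1+\frac{65}V\Big)^{15}.$$

*In particular, $N(K)\le C_0N_{\rm aff}(K)^{15}$ with an absolute constant $C_0$.*

*Proof* In case (a), $K$ contains a circle surrounding the origin. By the maximum principle, $\max_K|Q|\ge1$ whenever $Q(0)=1$, and Lemma 5.1 applies.

In case (b), the ray $(-\infty,0]$ lies in the unbounded component of $\mathbb C\setminus K$, so $V>0$. The lower bound follows from (5.3) and Lemma 5.1. It remains to construct a method.

*Choice of shifts.* Let $f(\zeta)=\kappa\zeta+O(1)$, $\kappa>0$, map $\{|\zeta|>1\}$ conformally onto the unbounded component. Since $K$ is symmetric about the real axis, $f$ maps $(-\infty,-1)$ increasingly onto $(-\infty,\min(K\cap\mathbb R))$. Hence $f(-e^V)=0$. Define

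$$t_j=1+(22/21)^j(e^V-1),\qquad\lambda_j=-f(-t_j),\qquad\delta_j=\operatorname{dist}(-\lambda_j,K).$$

Then $0=\lambda_0<\lambda_1<\cdots$. Let $m$ be the first index with $t_m\ge66$.

Apply Koebe's one-quarter and growth theorems [14] to $f$ on the disc with centre $-t_j$ and radius $t_j-1$. They give

$$\delta_j\ge\tfrac14(t_j-1)|f'(-t_j)|\quad(j\ge0),\qquad\lambda_j-\lambda_{j-1}\le\tfrac{22}{441}(t_j-1)|f'(-t_j)|\quad(j\ge1).$$

We also use the classical estimates $\operatorname{diam}K\le4\kappa$ and $|f'(\zeta)|\ge\kappa(1-|\zeta|^{-2})$ [14]. Together these imply

$$\lambda_j-\lambda_{j-1}\le\delta_j/5,\qquad\delta_m\ge4\operatorname{diam}K.\tag{5.5}$$

*Recursive procedures.* For a right-hand side $y$ write

$$\rho_j(x,y)=\|F(x)+\lambda_jx-y\|.$$

We construct procedures $\mathcal S_j$, for $j=m,\dots,0$, such that $\mathcal S_j$ uses at most $2^{m-j}$ evaluations and

$$\rho_j(\mathcal S_j(x,y),y)\le\tfrac14\rho_j(x,y)\qquad\text{for all }x,y.\tag{5.6}$$

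Let

$$\mathcal S_m(x,y)=x'=x-\frac{F(x)+\lambda_mx-y}{a+\lambda_m}.$$

The new residual is $\|F(x')-F(x)-a(x'-x)\|$. By (5.2), it is at most $\operatorname{diam}K\cdot\|x'-x\|$. Since $a+\lambda_m\ge\delta_m$, (5.5) gives (5.6) for $j=m$.

Given $\mathcal S_j$ with $j\geq1$, put

$$y'=y+(\lambda_j-\lambda_{j-1})x,\qquad x'=\mathcal S_j(x,y').$$

Let $\rho=\rho_{j-1}(x,y)$, which equals $\rho_j(x,y')$. By (5.2) and (5.6), $\delta_j\|x'-x\|\le\frac54\rho$. Therefore

$$\rho_{j-1}(x',y)\le\rho_j(x',y')+(\lambda_j-\lambda_{j-1})\|x'-x\|\le\tfrac14\rho+\tfrac14\rho.$$

Performing this step twice defines $\mathcal S_{j-1}$ and proves (5.6) for it.

The point $\mathcal S_0(x_0,0)$ has at most a quarter of the initial residual and costs at most $2^m$ evaluations. Since $(22/21)^{15}>2$ and $e^V-1\ge V$, we have $2^m\le2(1+65/V)^{15}$. □

**Note 5.1** With $\theta=\pi$, condition (A) is void. Theorem 5.2(a) then shows that dimension-free bounds fail even for isometries, so the range $\theta<\pi$ cannot be enlarged. The lower bounds concern deterministic methods, and all results assume exact arithmetic. We have not optimized $\nu$ and $\eta$, and we make no claim about numerical performance.
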